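\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ELH}{\ensuremath{\mathcal{ELH}}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sig}{\mathsf{sig}}

\title{A Short Proof of Strong Faithfulness for Normalized \ELH{}\\
on Convex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Region-based ontology embeddings represent concepts and roles by regions of a
vector space. Such an embedding is strongly faithful if the axioms it satisfies
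are all entailed by the ontology. Lacerda, Ozaki, and Guimar\~aes proved that
every normalized \ELH{} ontology has a convex geometric model satisfying exactly
the entailed normal-form axioms over its signature. They build a finite canonical
model, encode it by binary vectors, and show that taking convex hulls preserves
satisfaction. We give a short proof that replaces these three stages by one
induction. The regions are defined directly by linear inequalities, with one
coordinate per concept and one $0/1$ matrix per role, and the original bound on
the dimension is retained. The same proof applies to every \ELH{} ontology
without $\bot$, for axioms over any prescribed finite set of $\bot$-free
concepts. We also observe that convex models cannot in general be strongly
faithful for all concept inclusions at once.
\end{abstract}

\section{Introduction}\label{sec:intro}

A knowledge graph records facts about individuals. Embedding it in a vector space
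allows missing facts to be guessed from the positions of the vectors. An
\emph{ontology embedding} also represents general knowledge about the domain,
typically by assigning convex regions to concepts and roles, so that an inclusion
axiom becomes a containment of regions.

An embedding can satisfy an ontology and still exhibit containments that the
ontology does not support. It is called \emph{strongly faithful} when this does
not happen~\cite{OLW}. Does a strongly faithful embedding with convex regions
always exist? Lacerda, Ozaki, and Guimar\~aes~\cite{LOG} showed that it does for
normalized ontologies in the description logic \ELH, with respect to the axioms
in normal form over the signature of the ontology.

Their proof has three stages. The first constructs a finite canonical model and
verifies it by cases on the shape of the axiom and the kind of domain element.
The second maps this model to binary vectors and shows that satisfaction is
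preserved. The third passes to convex hulls and shows, by an analysis of convex
combinations of binary vectors, that satisfaction is preserved again.

\paragraph*{Contribution}
We prove this existence theorem in a single stage, using a different embedding
(Section~\ref{sec:convex}). The coordinates are concepts. A role $r$ is
interpreted by the inequalities
\[
  u\ge 0,\qquad v\le M_r u,
\]
where the $0/1$ matrix $M_r$ records which inclusions $x\sqsubseteq\exists r.y$
are entailed. Convexity is then automatic. Every existential restriction under
consideration has a witness on a single coordinate axis, and every non-entailed
axiom under consideration fails at a unit vector or a pair of unit vectors. The
proof uses only the semantics of \ELH. It also covers ontologies that contain
$\top$ or are not normalized, provided that $\bot$ is absent and the axioms range
over a fixed finite set of concepts.

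Section~\ref{sec:size} is not needed for the main result. There we check that the
quantitative features of~\cite{LOG} are retained, and that the range of concept
inclusions has to be restricted.

\section{Ontology Embeddings}\label{sec:related}

Implemented methods for the $\mathcal{EL}$ family often represent concepts by
balls~\cite{Kulmanov} or boxes~\cite{BoxEL,Box2EL}. Bourgaux et
al.~\cite{Bourgaux} compare their formal properties, relying on~\cite{LOG} for
the existence of strongly faithful convex models. Leemhuis and Kutz~\cite{LK} use
Helly's property to expose limits of box embeddings, and our
Proposition~\ref{prop:helly} is an argument of the same kind.

Convex geometric models are due to Guti\'errez-Basulto and Schockaert~\cite{GS}.
They turn a finite model of quasi-chained rules into a convex one by placing its
elements at unit vectors and taking convex hulls. To obtain strong faithfulness
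in this way, one must first supply a finite model refuting the non-entailed
axioms. The recent faithfulness proof for BoxLitE~\cite{BoxLitE}, which concerns
DL-Lite$^{\mathcal H}$, likewise builds a canonical model and then translates it.

Several of our ingredients come from earlier work. Using concepts as indices, and
linking $x$ to $y$ when $x\sqsubseteq\exists r.y$ is entailed, is the idea behind
canonical models for $\mathcal{EL}$~\cite{BBL,LW}. In the normalized case our
index set is essentially the domain used in~\cite{LOG}, and
Lemma~\ref{lem:main} follows the pattern of the usual truth lemma for such
models. We take unit vectors from~\cite{GS}, and axis-aligned cones as concept
regions from \"Oz\c{c}ep, Leemhuis, and Wolter~\cite{OLW}, whose roles need not
be convex. Pavlovi\'c, Sallinger, and Schockaert~\cite{PSS} describe relations by
inequalities involving $0/1$ matrices in order to capture closed path rules. What
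we add is the observation that, with the role regions displayed above, the truth
lemma can be proved directly for all vectors. No transfer from a classical model
is then required.

\section{Basic Notions}\label{sec:basic}

\subsection{The Description Logic \texorpdfstring{\ELH}{ELH}}

We use the setting of~\cite{LOG}. Concept names $A,B$, role names $r,s$, and
individual names $a,b$ come from disjoint countably infinite sets $N_C$, $N_R$,
and $N_I$. \emph{Concepts} are given by
\[
  C,D ::= \top \mid \bot \mid A \mid C\sqcap D \mid \exists r.C .
\]
An \emph{axiom} is a concept inclusion (CI) $C\sqsubseteq D$, a role inclusion
(RI) $r\sqsubseteq s$, or an instance query (IQ) $C(a)$ or $r(a,b)$. An
\emph{ontology} $\Omc$ consists of finitely many CIs and RIs (its TBox) and
finitely many IQs of the forms $A(a)$ and $r(a,b)$ (its ABox). The names
occurring in $\Omc$ form the sets $N_C(\Omc)$, $N_R(\Omc)$, and $N_I(\Omc)$,
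whose union is $\sig(\Omc)$.

The concepts in \emph{normal form} are $A$, $A\sqcap B$, and $\exists r.A$. The
axioms in normal form are all RIs, the IQs $r(a,b)$, the IQs $C(a)$ with $C$ in
normal form, and the CIs
\[
  A_1\sqcap A_2\sqsubseteq B,\qquad \exists r.A\sqsubseteq B,\qquad
  A\sqsubseteq\exists r.B .
\]
An ontology is \emph{normalized} if its axioms are in normal form.

An \emph{interpretation} $\Imc$ has a non-empty countable domain $\Delta^\Imc$
and assigns $A^\Imc\subseteq\Delta^\Imc$,
$r^\Imc\subseteq\Delta^\Imc\times\Delta^\Imc$, and $a^\Imc\in\Delta^\Imc$ to the
names. Distinct individual names may denote the same element. One sets
$\top^\Imc=\Delta^\Imc$, $\bot^\Imc=\emptyset$,
$(C\sqcap D)^\Imc=C^\Imc\cap D^\Imc$, and
\[
  (\exists r.C)^\Imc=\{p\mid (p,q)\in r^\Imc\text{ for some }q\in C^\Imc\}.
\]
Inclusions are read as containments and IQs as memberships. We write
$\Omc\models\alpha$ if $\alpha$ holds in every model of $\Omc$.

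As auxiliary notation we use \emph{nominals} $\{a\}$, with
$\{a\}^\Imc=\{a^\Imc\}$. They do not occur in the ontology or in the axioms to be
embedded. Note that $C(a)$ is equivalent to $\{a\}\sqsubseteq C$, and $r(a,b)$ to
$\{a\}\sqsubseteq\exists r.\{b\}$.

\subsection{Geometric models}

We write $v\oplus u$ for the concatenation of two vectors. Inequalities between
vectors or matrices are meant entrywise.

\begin{definition}[Geometric Interpretation]
An $m$-dimensional \emph{geometric interpretation} $\eta$ assigns regions
$\eta(A)\subseteq\R^m$ and $\eta(r)\subseteq\R^{2m}$ and vectors
$\eta(a)\in\R^m$ to the names. It is extended by $\eta(\top)=\R^m$,
$\eta(\bot)=\emptyset$, $\eta(C\sqcap D)=\eta(C)\cap\eta(D)$, and
\[
  \eta(\exists r.C)=\{v\in\R^m\mid v\oplus u\in\eta(r)
  \text{ for some }u\in\eta(C)\}.
\]
It satisfies $C\sqsubseteq D$ if $\eta(C)\subseteq\eta(D)$, $r\sqsubseteq s$ if
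$\eta(r)\subseteq\eta(s)$, $C(a)$ if $\eta(a)\in\eta(C)$, and $r(a,b)$ if
$\eta(a)\oplus\eta(b)\in\eta(r)$. It is a \emph{model} of $\Omc$ if it satisfies
every axiom of $\Omc$, and it is \emph{convex} if all $\eta(A)$ and $\eta(r)$ are
convex.
\end{definition}

\begin{definition}[Strong Faithfulness~\cite{OLW,LOG}]
Fix a range of axioms. A geometric model $\eta$ of $\Omc$ is \emph{strongly IQ
faithful} if $\eta\models\alpha$ implies $\Omc\models\alpha$ for every IQ
$\alpha$ in the range. It is \emph{strongly TBox faithful} if the same holds for
every CI and RI in the range.
\end{definition}

The range for which the convex result of~\cite{LOG} is proved consists of the
axioms in normal form over $\sig(\Omc)$.

\section{Strong Faithfulness on Convex Models}\label{sec:convex}

Let $\Omc$ be an \ELH{} ontology without $\bot$. Let $S$ be a finite set of
$\bot$-free concepts that is closed under subconcepts and contains the concepts
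occurring in $\Omc$. An \emph{$S$-axiom} is an axiom $C(a)$, $r(a,b)$,
$C\sqsubseteq D$, or $r\sqsubseteq s$ with $C,D\in S$, $a,b\in N_I(\Omc)$, and
$r,s\in N_R(\Omc)$. Every axiom of $\Omc$ is an $S$-axiom.

For concepts $x,y$, possibly with nominals, we abbreviate
$\Omc\models x\sqsubseteq y$ to $x\preceq y$. By the semantics, $\preceq$ is
reflexive and transitive, and $x\preceq y$ implies
$\exists r.x\preceq\exists r.y$.

\begin{definition}\label{def:eta}
Choose an individual name $o\notin N_I(\Omc)$ and let
\[
  X:=S\ \cup\ \bigl\{\{a\}\mid a\in N_I(\Omc)\cup\{o\}\bigr\}
      \ \cup\ \bigl\{\exists r.\{o\}\mid r\in N_R(\Omc)\bigr\}.
\]
We work in $\R^X$, writing $v[x]$ for the entry of $v$ at $x\in X$ and $e_x$ for
the unit vector at $x$. For each concept $C$, let
\[
  K(C):=\{v\in\R^X\mid v[x]\le 0\text{ for all }x\in X
  \text{ with }x\not\preceq C\}.
\]
For each role name $r$, let $M_r$ be the $X\times X$ matrix with $M_r[x,y]=1$ if
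$x\preceq\exists r.y$, and $M_r[x,y]=0$ otherwise. For $a\in N_I(\Omc)$,
$A\in N_C$, and $r\in N_R$, define
\[
  \eta(a):=e_{\{a\}},\qquad
  \eta(A):=K(A),\qquad
  \eta(r):=\{v\oplus u\mid u\ge0,\ v\le M_ru\}.
\]
The remaining individual names are mapped to the origin.
\end{definition}

Each region is the solution set of a system of linear inequalities, so $\eta$ is
convex. A vector lies in $K(C)$ exactly when every concept at which it is
positive entails $C$. Since $M_re_y$ is column $y$ of $M_r$, we have, for all
$x,y\in X$,
\begin{equation}\label{eq:unit}
  e_x\in K(C)\iff x\preceq C,
  \qquad\qquad
  e_x\oplus e_y\in\eta(r)\iff x\preceq\exists r.y .
\end{equation}

\begin{example}
Let $\Omc=\{A\sqsubseteq\exists r.A,\ A(a)\}$ and $S=\{A,\exists r.A\}$. Number
the coordinates $\{a\}$, $A$, $\exists r.A$, $\{o\}$, $\exists r.\{o\}$ from $1$
to $5$. Then $\eta(A)$ is given by $v_3,v_4,v_5\le0$, and $\eta(r)$ by
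\[
  u\ge0,\qquad v_1,v_2,v_3\le u_2+u_3,\qquad v_4\le0,\qquad v_5\le u_4 .
\]
A non-negative $u\in\eta(A)$ has $u_3=u_4=u_5=0$, while $u_2$ can be arbitrarily
large. Hence $\eta(\exists r.A)$ is given by $v_4,v_5\le 0$. So
$A\sqsubseteq\exists r.A$ holds, and its converse fails at the third unit vector.
\end{example}

The computation in the example works in general.

\begin{lemma}\label{lem:main}
For every \ELH{} concept $C$ we have $\eta(C)\subseteq K(C)$, with equality if
$C\in S$.
\end{lemma}

\begin{proof}
We use induction on $C$. The claim is immediate for concept names, for $\top$
(both sides are $\R^X$), and for $\bot$ (which is not in $S$). For conjunctions
it follows from $K(C_1\sqcap C_2)=K(C_1)\cap K(C_2)$, which holds because
$x\preceq C_1\sqcap C_2$ iff $x\preceq C_1$ and $x\preceq C_2$. Now let
$C=\exists r.D$.

Suppose $v\in\eta(C)$. Then $v\le M_ru$ for some $u\in\eta(D)\subseteq K(D)$. If
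$v[x]>0$, then some term of $\sum_y M_r[x,y]\,u[y]$ is positive. For that $y$ we
have $x\preceq\exists r.y$ and $y\preceq D$, so $x\preceq\exists r.D$. Thus
$v\in K(C)$.

Conversely, suppose $C\in S$ and $v\in K(C)$. Then $D\in S\subseteq X$. Choose
$t>0$ at least as large as every entry of $v$, and put $u:=t\,e_D$. Then $u\ge0$
and $u\in K(D)=\eta(D)$. The entry $(M_ru)[x]$ equals $t$ if $x\preceq C$ and $0$
otherwise, and in both cases it is at least $v[x]$. Thus $v\oplus u\in\eta(r)$
and $v\in\eta(C)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Omc$ be an \ELH{} ontology without $\bot$, and let $S$ be a finite,
subconcept-closed set of $\bot$-free concepts containing those of $\Omc$. For the
convex geometric interpretation $\eta$ of Definition~\ref{def:eta} and every
$S$-axiom $\alpha$, we have $\eta\models\alpha$ iff $\Omc\models\alpha$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}, $\eta(C)=K(C)$ for all $C\in S$.
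\begin{itemize}
\item \textbf{IQs.} By~\eqref{eq:unit}, $\eta\models C(a)$ iff
$\{a\}\preceq C$, and $\eta\models r(a,b)$ iff $\{a\}\preceq\exists r.\{b\}$.
These conditions say that $\Omc\models C(a)$ and $\Omc\models r(a,b)$,
respectively.

\item \textbf{CIs.} If $C\preceq D$, then $K(C)\subseteq K(D)$ by transitivity.
If $K(C)\subseteq K(D)$, then $e_C\in K(D)$, and so $C\preceq D$
by~\eqref{eq:unit}.

\item \textbf{RIs.} If $\Omc\models r\sqsubseteq s$, then $M_r\le M_s$. Hence
$M_ru\le M_su$ for $u\ge0$, and $\eta(r)\subseteq\eta(s)$. Conversely, if
$\eta(r)\subseteq\eta(s)$, then~\eqref{eq:unit} with $x=\exists r.\{o\}$ and
$y=\{o\}$ gives $\exists r.\{o\}\preceq\exists s.\{o\}$. Let $\Imc$ be a model of
$\Omc$ and $(p,q)\in r^\Imc$. As $o$ does not occur in $\Omc$, we may reset
$o^\Imc:=q$ and still have a model. Then
$p\in(\exists r.\{o\})^\Imc\subseteq(\exists s.\{o\})^\Imc$, that is,
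$(p,q)\in s^\Imc$.\qedhere
\end{itemize}
\end{proof}

The main result of~\cite{LOG} is a special case.

\begin{corollary}[Lacerda, Ozaki, and Guimar\~aes]\label{cor:main}
Every normalized \ELH{} ontology $\Omc$ has a convex geometric model $\eta$ such
that $\eta\models\alpha$ iff $\Omc\models\alpha$, for all axioms $\alpha$ in
normal form over $\sig(\Omc)$. In particular, $\eta$ is strongly IQ and TBox
faithful for these axioms.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $S$ the set of concepts in normal form over
$\sig(\Omc)$. All axioms in question, including those of $\Omc$, are $S$-axioms.
\end{proof}

\begin{remark}
Strong IQ faithfulness holds for concepts of any depth. If $a\in N_I(\Omc)$ and
$\eta\models C(a)$ for an arbitrary \ELH{} concept $C$, then
$e_{\{a\}}\in K(C)$ by Lemma~\ref{lem:main}, so $\Omc\models C(a)$.
\end{remark}

\section{Size and Limits of Convex Models}\label{sec:size}

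Let $\Omc$ be normalized, with $n_C$ concept names, $n_R$ role names, and $n_I$
individual names. The model of Corollary~\ref{cor:main} has dimension
\[
  m=|X|=n_I+1+n_C+n_C^2+n_R(n_C+1).
\]
This is the number of elements of the canonical model in~\cite{LOG}. The
embedding constructed there has dimension $\mathsf d=n_I+n_C+n_R\,m$, and its
regions are polytopes, whereas ours are cones. We can meet both requirements by
cutting the cones with the unit cube and, when there are no roles, applying a
linear map. The proofs for this section are in the appendix.

\begin{proposition}\label{prop:size}
For a non-empty normalized ontology, the model in Corollary~\ref{cor:main} can be
chosen with polytopes as regions, in dimension $m$ if $n_R\ge1$ and in dimension
$n_C$ if $n_R=0$. In both cases the dimension is at most $\mathsf d$.
\end{proposition}

\begin{remark}[Number of parameters]
On $\sig(\Omc)$, the regions of Definition~\ref{def:eta} are specified by
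$n_C\,m+n_R\,m^2\le\mathsf d\cdot m$ bits, within the $O(\mathsf d\cdot m)$
parameters of~\cite{LOG}. Each bit is one subsumption test in \ELH{} with
nominals. Such tests take polynomial time~\cite{BBL,KKS}, so the model can be
computed from $\Omc$ in polynomial time.
\end{remark}

Both~\cite{LOG} and Theorem~\ref{thm:main} restrict the range of CIs for convex
models. Some restriction is necessary, even for an empty TBox.

\begin{proposition}\label{prop:helly}
Let $\Omc=\{A(a),r(a,a)\}$. Every convex geometric interpretation, in any finite
dimension, satisfies a CI over $\sig(\Omc)$ that $\Omc$ does not entail.
\end{proposition}

\section{Conclusion and discussion}

For normalized \ELH{} and axioms in normal form, a strongly faithful convex model
can be read off from a table of entailed inclusions and verified by one induction
on concepts. The argument extends unchanged to $\bot$-free ontologies and any
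fixed finite set of $\bot$-free concepts. It does not handle $\bot$, since all
our regions contain the origin. Our embedding differs from that of~\cite{LOG}, so
we make no claim about their particular embedding or about the model checking
algorithms designed for it.

\appendix
\section{Appendix}

\subsection{Omitted proofs for Section~\ref{sec:size}}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Let $S$ be as in Corollary~\ref{cor:main}, so that $\top\notin S$, and let
$Q=[0,1]^X$. In Definition~\ref{def:eta}, replace each $K(C)$ by $K(C)\cap Q$,
and require $v,u\in Q$ in $\eta(r)$. The regions are now polytopes. The
equivalences~\eqref{eq:unit} still hold because $Q$ contains the unit vectors.
The proof of Lemma~\ref{lem:main} applies to every $C\in S$ with $t=1$, and the
proof of Theorem~\ref{thm:main} is unchanged. This settles the case $n_R\ge1$.

If $n_R=0$, take this bounded model $\eta$ and define a linear map
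$\pi\colon\R^X\to\R^{N_C(\Omc)}$ by
\[
  \pi(v)[A]:=\sum_{x\in X,\ x\not\preceq A}v[x].
\]
Set $\eta'(a):=\pi(\eta(a))$, $\eta'(A):=\pi(\eta(A))$, and
$\eta'(r):=\emptyset$. The regions are again polytopes. For $v\in Q$ and
$A\in N_C(\Omc)$ we have $v\in\eta(A)$ iff $\pi(v)[A]=0$. This condition depends
only on $\pi(v)$, so $v\in\eta(A)$ iff $\pi(v)\in\eta'(A)$. All vectors $\eta(a)$
lie in $Q$ and all regions $\eta'(A)$ lie in $\pi(Q)$. Hence $\eta$ and $\eta'$
satisfy the same axioms $A(a)$, $(A\sqcap B)(a)$, and
$A_1\sqcap A_2\sqsubseteq B$ over $\sig(\Omc)$. These are all the axioms in
normal form when $n_R=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:helly}]
We use Helly's theorem~\cite{DGK} in the following form: if every $k+1$ among
$k+2$ convex subsets of $\R^k$ have a common point, then all of them do.

Let $\eta$ be convex and $k$-dimensional, and put $n=k+2$. Define
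$C_1:=\exists r.A$ and $C_{j+1}:=\exists r.C_j$. Let $D$ be the conjunction of
$C_1,\dots,C_n$, and let $D_i$ be the same conjunction with $C_i$ left out.
Consider the CI
\begin{equation}\label{eq:helly}
  \exists r.D_1\sqcap\dots\sqcap\exists r.D_n\ \sqsubseteq\ \exists r.D .
\end{equation}
Each $\eta(C_j)$ is convex, since products, intersections, and projections
preserve convexity. Let $v$ belong to the region of the left-hand side. The $n$
sets $\{u\in\eta(C_j)\mid v\oplus u\in\eta(r)\}$ are convex, and every $n-1$ of
them have a common point. By Helly's theorem all of them do, so
$v\in\eta(\exists r.D)$. Thus $\eta$ satisfies~\eqref{eq:helly}.

To see that $\Omc$ does not entail~\eqref{eq:helly}, take an element $p$ with
$r$-successors $q_1,\dots,q_n$. Attach to each $q_i$ a separate $r$-path with $n$
edges, and put the element $j$ steps after $q_i$ into $A$ iff $j\ne i$, for
$1\le j\le n$. Interpret $a$ as one further element, which is in $A$ and has an
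$r$-loop. This is a model of $\Omc$ in which $q_i$ satisfies $C_j$ iff $j\ne i$.
So $p$ satisfies the left-hand side of~\eqref{eq:helly} but not the right-hand
side.
\end{proof}

\end{document}
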